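\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\KB}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\K}{\mathbf{K}\,}
\newcommand{\Not}{\mathbf{not}\,}
\newcommand{\OB}[1]{\mathsf{OB}_{#1}}
\newcommand{\lfp}{\mathbf{lfp}\,}
\newcommand{\gfp}{\mathbf{gfp}\,}
\newcommand{\head}{\mathit{head}}
\newcommand{\bp}{\mathit{body}^{+}}
\newcommand{\bn}{\mathit{body}^{-}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\add}{\mathit{add}}
\newcommand{\extract}{\mathit{extract}}
\newcommand{\filter}{\mathit{filter}}
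\newcommand{\inn}{\mathit{in}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\lep}{\preceq_p}

\title{Disjoint Even Cycles and the Cost of Eliminating\\
Unintended Stable Fixpoints for Hybrid MKNF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximators for hybrid MKNF knowledge bases can have stable fixpoints that
are not models, and these can hide the well-founded model. For every finite,
ground, normal knowledge base, we define an approximator with the least
possible number of unintended consistent stable fixpoints. Whenever a
well-founded model exists, that number is zero and the model is the least
stable fixpoint. We then determine when this is achievable in polynomial time
with an oracle for the ontology. Given a graph of the negative dependencies
that lead to conflicts with the ontology, it suffices to know a fixed bound on
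its number of vertex-disjoint even cycles. Unless $\mathrm{P}=\mathrm{NP}$,
such a bound is also necessary, for every class of graphs closed under
subgraphs and parity-preserving shortening of paths. We also give
counterexamples to the characterization of models that Killen and You state
for their recurrent approximator, and we repair it.
\end{abstract}

\section{Introduction}\label{sec-intro}

In approximation fixpoint theory (AFT)~\cite{dmt}, a semantics is described by
the stable fixpoints of an approximator. For hybrid MKNF knowledge
bases~\cite{motik}, which join nonmonotonic rules to an ontology, the
description is imperfect: some stable fixpoints are not 3-valued MKNF models.
When the least stable fixpoint is one of them, stable revision halts before it
reaches the well-founded model.

The alternating fixpoint construction of Knorr et al.~\cite{knorr} has been
strengthened several times for this reason~\cite{ji,liuyou22,gao}. Killen and
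You~\cite{ky23} introduce recurrent approximators, which remember the false
atoms of an earlier iteration (see also~\cite{ky25}). Their main theorem
concerns one such approximator, $\Phi$. It states that a pair $(T,P)$ of true
and possibly true atoms represents a model iff $T\subseteq P$, the pair is a
stable fixpoint of $\Phi$, and it passes a further satisfiability test. These
polynomial operators can all miss the well-founded model, whose existence is
intractable to decide~\cite{liuyou17}. The recent complete procedure of Sheela
et al.~\cite{sheela} falls back on enumerating up to $3^m$ assignments to the
$m$ atoms that propagation leaves open.

\begin{example}\label{ex-running}
Killen and You close their paper with the ontology $\neg a$ and the following
rules.
\begin{align*}
 \K b &\leftarrow \Not b'. & \K c &\leftarrow \Not c'. &
 \K a &\leftarrow \K b,\ \K c.\\
 \K b' &\leftarrow \Not b. & \K c' &\leftarrow \Not c. &
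 \K a &\leftarrow \Not b.
\end{align*}
Since $a$ is false, $b$ must be true, and then $c$ must be false. The only
model is $(\{b,c'\},\{b,c'\})$, so it is the well-founded
model.\footnote{The second pair listed in~\cite{ky23} leaves $b$ undefined and
violates $\K a\leftarrow\Not b$.} The least stable fixpoint of $\Phi$ is
$(\emptyset,\{b,b',c,c'\})$.

The conflict on $a$ depends on two disjoint even cycles through negation. If
we guess one truth value on each, namely that $b$ is true and $c$ is false,
the rest of the model follows by propagation.
\end{example}

We show that the number of disjoint even cycles on which conflicts depend
governs the whole problem. Our results concern finite, ground, normal
knowledge bases, and running times count a call to the ontology as one step.
\begin{itemize}
\item We define an approximator $\Theta$ whose consistent stable fixpoints are
exactly the models, with no further test, on every knowledge base for which
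any approximator has this property. Its least stable fixpoint is the
well-founded model whenever there is one. For each fixed $k$, it is polynomial
on knowledge bases supplied with a \emph{conflict graph} that has at most $k$
disjoint even cycles (Theorem~\ref{thm-main}).
\item Unless $\mathrm{P}=\mathrm{NP}$, no approximator that retains all
models, recurrent or not, always reaches the well-founded model in polynomial
time on a class of conflict graphs without such a bound. Here classes are
closed under subgraphs and parity-preserving shortening
(Theorem~\ref{thm-dichotomy}).
\item As stated in~\cite{ky23}, the theorem about $\Phi$ fails in one
direction for every choice of its $\filter$ parameter, and in the other for
some choices. We give an approximator, polynomial on all knowledge bases, for
which the statement holds (Proposition~\ref{prop-repair}).
\end{itemize}

Even cycles are a familiar source of hardness. Earlier algorithms for logic
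programs and argumentation bound their total number~\cite{linzhao}, or the
size of a set that meets all of them~\cite{fichte,dvorak}. Our hypothesis is
strictly weaker: there are digraphs without two disjoint even cycles in which
arbitrarily many vertices are needed to meet all even
cycles~\cite[Figure~1]{gorsky}. We therefore use a different set of guesses
for each model. That a fixpoint is determined by its values on a feedback set
is a classical fact about Boolean networks. Aracena, Richard and
Salinas~\cite{ars} give an account of it, and they relate it, for monotone
networks, to the theorem of Reed et al.~\cite{rrst} that we also use. Our
treatment of dependencies inside the ontology comes from Kinahan et
al.~\cite{kinahan}.

Sections~\ref{sec-prelim}--\ref{sec-mknf} fix notation for lattices, digraphs,
approximators and knowledge bases. Section~\ref{sec-phi} examines $\Phi$.
Section~\ref{sec-graphs} introduces conflict graphs and uses them to find the
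least precise models, and Section~\ref{sec-main} contains the main results.
All proofs are in Appendix~\ref{appendix}.

\section{Preliminaries}\label{sec-prelim}

Let $A$ be a set of $n\ge1$ elements. A monotone operator $o$ on a finite
lattice has a least fixpoint $\lfp o$ and a greatest fixpoint $\gfp o$, found
by iteration from the bottom and the top. The least fixpoint lies below every
$x$ with $o(x)\preceq x$. Pairs of subsets of $A$ form a lattice under the
\emph{precision ordering}
\[
 (T,P)\lep(T',P') \quad\text{iff}\quad T\subseteq T' \text{ and } P'\subseteq P.
\]
A pair is \emph{consistent} if $T\subseteq P$. Every pair below a consistent
pair is consistent. A subscript selects a component of a tuple, and a dot
marks the free argument of a function.

Digraphs are finite and may have loops. Cycles are directed and repeat no
vertex, and \emph{disjoint} means vertex-disjoint. We write $\nu(G)$ for the
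largest number of disjoint cycles of even length in $G$. A \emph{feedback set}
is a set of vertices that meets every cycle. We use two results from graph
theory.

\begin{theorem}[Reed, Robertson, Seymour and Thomas~\cite{rrst}]\label{thm-rrst}
There is a function $f$ such that every digraph with at most $k$ disjoint
cycles has a feedback set of size at most $f(k)$.
\end{theorem}

\begin{theorem}[Robertson, Seymour and Thomas~\cite{rst};
McCuaig~\cite{mccuaig04}]\label{thm-rst}
Whether a digraph has an even cycle is decidable in polynomial time.
\end{theorem}

One may take $f(0)=0$ and $f(1)=3$~\cite{mccuaig93}. For recent bounds on $f$,
see~\cite{campos}. We need only its existence.

\section{Approximators}\label{sec-approx}

Following~\cite{ky23}, an \emph{ordinary approximator} is a $\lep$-monotone
operator $o$ on $\wp(A)^2$. Its \emph{stable fixpoints} are the fixpoints of
the monotone operator
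\[
 S(o)(T,P)=\big(\lfp o(\cdot,P)_1,\ \lfp o(T,\cdot)_2\big).
\]
If $\ell$ and $u$ are antitone operators on $\wp(A)$, then
$o(T,P)=(\ell(P),u(T))$ is an approximator. In this case $S(o)=o$, since both
inner operators are constant.

A \emph{recurrent approximator} acts on tuples $(T,F,U,P)$. It is monotone for
the ordering in which $T$ and $F$ grow while $U$ and $P$ shrink, and its two
inner components are $A\setminus P$ and $A\setminus T$. Stable revision is
defined as above, with $(T,F)$ and $(U,P)$ in the roles of $T$ and $P$. Every
stable fixpoint has the form $(T,A\setminus P,A\setminus T,P)$. We identify it
with $(T,P)$, which preserves the ordering.

The unqualified word \emph{approximator} covers both kinds. For either kind, a
least stable fixpoint exists and can be computed with $O(n^2)$ evaluations of
$o$, because all the lattices involved have height $O(n)$.

\section{Hybrid MKNF Knowledge Bases}\label{sec-mknf}

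A \emph{knowledge base} $\KB=(\OO,\PP)$ consists of an ontology with
first-order translation $\pi(\OO)$ and a finite nonempty set of ground rules
\[
 r:\quad \K h\leftarrow \K p_1,\dots,\K p_i,\ \Not q_1,\dots,\Not q_j .
\]
We identify $\K a$ with $a$ and put $\head(r)=h$, $\bp(r)=\{p_1,\dots,p_i\}$
and $\bn(r)=\{q_1,\dots,q_j\}$. From now on, $A$ is the set of atoms of $\PP$.
For $Y,B\subseteq A$, let
\begin{gather*}
 \OB{Y}=\{\pi(\OO)\}\cup Y,\qquad
 \OB{Y,B}=\OB{Y}\cup\{\neg b\mid b\in B\},\\
 \cl(Y)=\{a\in A\mid \OB{Y}\models a\}.
\end{gather*}
We write $\Mod(Y)$ for the set of first-order models of $\OB{Y}$ under the
standard name assumption~\cite{motik}, and we call $Y$ \emph{satisfiable} if
this set is nonempty. In running times, testing $\OB{Y,B}$ for satisfiability
counts as one step.

We recall the 3-valued semantics~\cite{knorr} in the form used in~\cite{ky23}.
An \emph{interpretation pair} $(M,N)$ consists of sets of first-order
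interpretations with $\emptyset\ne N\subseteq M$. It \emph{induces} the pair
$(T,P)$, where $T$ and $P$ contain the atoms of $A$ that hold throughout $M$
and throughout $N$, respectively. The value of $\K a$ is true if $a\in T$,
false if $a\notin P$, and undefined otherwise. The value of $\Not a$ is
obtained by exchanging true and false.

The pair $(M',N')$ \emph{satisfies $\KB$ relative to} $(M,N)$ if all members
of $M'$ satisfy $\pi(\OO)$ and the head of each rule is at least as true as
the conjunction of its body. Here $\mathbf{K}$-atoms are evaluated in
$(M',N')$ and $\mathbf{not}$-atoms in $(M,N)$. A \emph{(3-valued MKNF) model}
is an interpretation pair $(M,N)$ that satisfies $\KB$ relative to $(M,N)$,
while no other $(M',N')$ with $M\subseteq M'$ and $N\subseteq N'$ does. It is
the \emph{well-founded model} if $M'\subseteq M$ and $N\subseteq N'$ for all
models $(M',N')$.

The alternating fixpoint construction is based on the following operators.
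\begin{align*}
 \add(Y,X)&=\cl(Y)\cup\{\head(r)\mid r\in\PP,\ \bp(r)\subseteq Y,\
   \bn(r)\cap X=\emptyset\},\\
 \Gamma(X)&=\lfp \add(\cdot,X).
\end{align*}
The operator $\Gamma$ is antitone and computable in polynomial time, and
$\cl(\Gamma(X))=\Gamma(X)$.

\begin{definition}
A pair $(T,P)$ is \emph{intended} if $T\subseteq P$, $T=\Gamma(P)$,
$P=\Gamma(T)$, and $P$ is satisfiable. All other pairs are \emph{unintended}.
\end{definition}

The next lemma is a form of Liu and You's characterization of
models~\cite{liuyou17,liuyou22}. We prove it for completeness.

\begin{lemma}\label{lem-models}
The map $(T,P)\mapsto(\Mod(T),\Mod(P))$ is a bijection from the intended pairs
to the models of $\KB$, and each model induces the pair it comes from. A model
is the well-founded model iff its pair is the $\lep$-least intended pair.
\end{lemma}

\begin{definition}
An approximator is \emph{sound} for $\KB$ if every intended pair is one of its
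stable fixpoints. It is \emph{decisive} for $\KB$ if it is sound and, in case
$\KB$ has a well-founded model, its least stable fixpoint is the pair of that
model.
\end{definition}

\section{The Recurrent Approximator Revisited}\label{sec-phi}

The approximator $\Phi$ of~\cite{ky23} has as a parameter a monotone function
$\filter:\wp(A)\to\wp(\wp(A))$. Its outer components are
\[
 \Phi(T,F,U,P)_{1,4}=\big(\add(T,P),\ \add(P,T)\setminus \extract(T,F,P)\big),
\]
where $a\in\extract(T,F,Y)$ iff one of the following holds.
\begin{enumerate}
\item[(E0)] For some $B\in\filter(F)$ with $B\subseteq F$, the theory
$\OB{Y,B}$ is satisfiable and $\OB{T,B}\models\neg a$.
\item[(E1)] Some rule $r$ has $\head(r)\in F$, $\bn(r)\subseteq F$ and
$\bp(r)\setminus\{a\}\subseteq T$.
\end{enumerate}
Let $h(T,F)$ be the least fixpoint of the monotone operator
$Y\mapsto\add(Y,T)\setminus\extract(T,F,Y)$. The stable fixpoints of $\Phi$
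are the pairs with $T=\Gamma(P)$ and $P=h(T,A\setminus P)$. In our notation,
the main theorem of~\cite{ky23} asserts the following for $o=\Phi$.
\begin{equation}\label{eq-claim}
 \parbox{0.82\textwidth}{A pair $(T,P)$ is intended iff it is a consistent
 stable fixpoint of $o$ and $\Gamma(T)$ is satisfiable.}
\end{equation}

\begin{example}
The ``if'' direction fails for every filter, because a remembered false atom
can keep itself false. Take a tautology as the ontology, and the rules
\[
 \K a\leftarrow\Not b.\qquad \K b\leftarrow\Not b.\qquad \K a\leftarrow\K a.
\]
For $T=\emptyset$ and $F=\{a\}$, the third rule extracts $a$ by (E1), and
nothing extracts $b$. Thus $h(\emptyset,\{a\})=\{b\}$. Since
$\Gamma(\{b\})=\emptyset$, the pair $(\emptyset,\{b\})$ is a consistent stable
fixpoint, and $\Gamma(\emptyset)=\{a,b\}$ is satisfiable. Yet the first rule
has a false head and an undefined body.

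The ``only if'' direction fails for $\filter(F)=\wp(F)$. Take the ontology
$\neg a\lor x\lor y$, the fact $\K a$, and the rules $\K x\leftarrow\K x$ and
$\K y\leftarrow\K y$. The pair $(\{a\},\{a\})$ is intended. But $B=\{x,y\}$
extracts $a$ at $Y=\emptyset$ by (E0), so $h(\{a\},\{x,y\})=\emptyset$.
\end{example}

Both failures can be removed. Let $\Phi_1$ be $\Phi$ with
$\filter(F)=\{B\subseteq F\mid |B|\le1\}$. With $h$ taken from $\Phi_1$,
define
\[
 \Phi^\circ(T,P)=\big(\Gamma(P),\ \gfp(Q\mapsto h(T,A\setminus Q))\big).
\]
This operator recomputes the false atoms from $T$ instead of remembering them.

\begin{proposition}\label{prop-repair}
For every knowledge base, $\Phi^\circ$ is an ordinary approximator, computable
in polynomial time, for which \eqref{eq-claim} holds. Each of its stable
fixpoints is a stable fixpoint of $\Phi_1$. In particular, $\Phi_1$ is sound,
and its least stable fixpoint is $\lep$ that of $\Phi^\circ$.
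\end{proposition}

\section{Conflict Graphs}\label{sec-graphs}

Repairing $\Phi$ does not settle Example~\ref{ex-running}. For that we isolate
the part of a knowledge base on which satisfiability depends.

A \emph{conflict} is a minimal unsatisfiable subset of $A$. An atom $a$
\emph{supports} $b$ if some rule $r$ has $a\in\bp(r)$ and $\head(r)=b$, or if
$b\in\cl(Y)\setminus\cl(Y\setminus\{a\})$ for some satisfiable $Y\subseteq A$.
This is essentially the dependency relation of Kinahan et al.~\cite{kinahan}.
We write $\leadsto$ for its reflexive and transitive closure.

\begin{definition}
A digraph $G$ with vertex set $V\subseteq A$ is a \emph{conflict graph} for
$\KB$ if
\begin{enumerate}[(i)]
\item every conflict is a subset of $V$, and
\item whenever $b\in V$, $r\in\PP$, $\head(r)\leadsto b$ and $a\in\bn(r)$, we
have $a\in V$ and $(a,b)$ is an arc of $G$.
\end{enumerate}
For $W\subseteq V$, the set of vertices with an arc to a member of $W$ is
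$\inn(W)$. We abbreviate $\inn(\{b\})$ to $\inn(b)$.
\end{definition}

An arc stands for one negation followed by positive inferences. A conflict
contributes no arcs among its own members, and atoms on which no conflict
depends may be left out. If $A$ is satisfiable, as it is for a logic program
without an ontology, the empty digraph is a conflict graph.

As in~\cite{kinahan}, we assume that the graph is supplied, and it may
overestimate the dependencies. The complete digraph on $A$, with loops, always
qualifies. For an ontology of ground Horn clauses, a conflict graph can be
found by reachability: read the definite clauses as rules, and start from the
atoms of $A$ that reach a negative clause.

An unsatisfiable set entails every atom, so membership in $\Gamma(X)$ is not a
local property in general. The following lemma gives the locality that we
need.

\begin{lemma}\label{lem-local}
Let $G$ be a conflict graph, let $W\subseteq V$, and let $X,X'\subseteq A$
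satisfy $X'\cap\inn(W)\subseteq X$. Suppose that
\begin{enumerate}[(a)]
\item $\Gamma(X)$ is satisfiable, or
\item $W=V$ and $\Gamma(X')$ is satisfiable.
\end{enumerate}
Then $\Gamma(X)$ is satisfiable and $\Gamma(X)\cap W\subseteq\Gamma(X')$.
\end{lemma}

\begin{definition}
A \emph{seed} is a pair $(T',F')$ of disjoint subsets of $V$, and its size is
$|T'|+|F'|$. To \emph{grow} the seed, apply the following steps to atoms
$b\in V$ until neither set changes.
\begin{enumerate}
\item[(G1)] If $b\in\Gamma(A\setminus F')$, add $b$ to $T'$.
\item[(G2)] If $b\notin\Gamma\big(T'\cup(A\setminus\inn(b))\big)$, add $b$
to $F'$.
\end{enumerate}
The \emph{yield} of the seed is
$\big(\Gamma^{2n}(T'),\Gamma^{2n+1}(T')\big)$, taken for the final $T'$.
\end{definition}

The usual test for falsity is $b\notin\Gamma(T')$, which gives nothing while
$\Gamma(T')$ is unsatisfiable. Step (G2) avoids this by blocking every rule
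that negates an atom outside $\inn(b)$.

\begin{proposition}\label{prop-seeds}
Let $G$ be a conflict graph for $\KB$ in which every bipartite subgraph has a
feedback set of size at most $t$. Then every $\lep$-minimal intended pair is
the yield of a seed of size at most $t$. The hypothesis holds with $t=f(k)$ if
$\nu(G)\le k$. It also holds if some set of at most $t$ vertices meets all
even cycles of $G$.
\end{proposition}

The bipartite subgraph used in the proof consists of the arcs between the true
atoms and the false atoms of one model. All its cycles are even, so
Theorem~\ref{thm-rrst} applies to it, although the analogous statement for the
even cycles of $G$ is false.

\section{An Optimal Approximator}\label{sec-main}

Let $(T_\KB,P_\KB)$ be the $\lep$-greatest lower bound of the intended pairs.
Thus $T_\KB$ is the intersection of their first components and $P_\KB$ is the
union of their second components. If there are no intended pairs, the bound is
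$(A,\emptyset)$.

\begin{definition}
The operator $\Theta$ on $\wp(A)^2$ is given by
\begin{align*}
 \Theta(T,P)_1&=\begin{cases}
   \Gamma(P) & \text{if $P\subseteq P'$ for some intended $(T',P')$},\\
   T_\KB & \text{otherwise},\end{cases}\\
 \Theta(T,P)_2&=\begin{cases}
   \Gamma(T) & \text{if $T'\subseteq T$ for some intended $(T',P')$},\\
   P_\KB & \text{otherwise}.\end{cases}
\end{align*}
\end{definition}

The definition refers to the models, of which there may be exponentially many
even when the conflict graph is empty. The substance of the next theorem is
that $\Theta$ can nevertheless be evaluated efficiently.

\begin{theorem}\label{thm-main}
For every knowledge base $\KB$, the operator $\Theta$ is a decisive ordinary
approximator with least stable fixpoint $(T_\KB,P_\KB)$. Moreover:
\begin{enumerate}[(i)]
\item If $\KB$ has a well-founded model, or has no model, then $(T,P)$ is
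induced by a model iff $T\subseteq P$ and $(T,P)$ is a fixpoint of
$S(\Theta)$. For every other $\KB$, the equivalence fails at $(T_\KB,P_\KB)$
and nowhere else.
\item Every approximator that is sound for $\KB$ has at least as many
unintended consistent stable fixpoints as $\Theta$, and its least stable
fixpoint is $\lep$ that of $\Theta$.
\item Fix $k$. Given $\KB$ and a conflict graph $G$ with $\nu(G)\le k$, one can
evaluate $\Theta$, decide whether $\KB$ has a model, decide whether it has a
well-founded model, and compute the pair of that model, all in time
$(2n+1)^{f(k)}\,|\PP|^{O(1)}$, where $|\PP|$ is the size of the program.
\end{enumerate}
\end{theorem}

The comparison in (ii) concerns stable fixpoints. We do not claim that
$\Theta$ is more precise than $\Phi$ at every argument.

\begin{example}
Example~\ref{ex-running} has a conflict graph made of the 2-cycles on
$\{b,b'\}$ and $\{c,c'\}$ and of arcs from $b$, $b'$ and $c'$ to $a$. The seed
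$(\{b\},\{c\})$ grows to $(\{b,c'\},\{a,b',c\})$ and yields the well-founded
model.

Now add $\K d_i\leftarrow\Not d_i'$ and $\K d_i'\leftarrow\Not d_i$ for
$1\le i\le m$. The same conflict graph still serves. Each new pair of rules
has three models of its own. Combining any choice of these with
$(\emptyset,\{b,b',c,c'\})$ gives a stable fixpoint of $\Phi_1$, since $a$ is
extracted and no possibly true atom is. So $\Phi_1$ has at least $3^m$
unintended consistent stable fixpoints, while $\Theta$ has none.
\end{example}

We turn to the converse. Suppose that $u\to v\to w\to z$ is a path on four
distinct vertices, and that $v$ and $w$ meet no other arcs. \emph{Shortening}
deletes $v$ and $w$ and adds the arc $(u,z)$. A class of digraphs is
\emph{closed} if it is closed under isomorphism, subgraphs and shortening. For
each $k$, the digraphs with $\nu(G)\le k$ form a closed class.

\begin{theorem}\label{thm-dichotomy}
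Assume $\mathrm{P}\ne\mathrm{NP}$, and let $\mathcal{C}$ be a closed class of
digraphs. For knowledge bases supplied with a conflict graph in $\mathcal{C}$,
the following are equivalent.
\begin{enumerate}[(i)]
\item $\nu$ is bounded on $\mathcal{C}$.
\item A polynomial-time algorithm evaluates $\Theta$.
\item A polynomial-time algorithm evaluates some decisive approximator,
ordinary or recurrent, for each of these knowledge bases.
\end{enumerate}
\end{theorem}

If the ontology is accessed only through satisfiability tests, as it is by
$\Phi$ and by our algorithm, there is also an unconditional bound for each
single graph.

\begin{proposition}\label{prop-queries}
For every nonempty digraph $G$ there is a program $\PP_G$ with the following
property. Suppose a deterministic algorithm returns the least stable fixpoint
of a decisive approximator for every $(\OO,\PP_G)$ that has $G$ as a conflict
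graph. If it accesses $\OO$ only by testing theories $\OB{Y,B}$ for
satisfiability, then it makes at least $2^{\nu(G)}-1$ tests for some
such~$\OO$.
\end{proposition}

The algorithm of Theorem~\ref{thm-main}(iii) relies on the bound $\nu(G)\le k$
and does not verify it. The following variant needs no such assumption.

\begin{corollary}\label{cor-all}
Fix $t$. Given any knowledge base and any conflict graph $G$ for it, one can
evaluate in polynomial time a sound approximator with the following
properties. Its least stable fixpoint is at least as precise as that of
$\Phi_1$, it has no more unintended consistent stable fixpoints than $\Phi_1$,
and it equals $\Theta$ whenever at most $t$ vertices suffice to meet all even
cycles of~$G$.
\end{corollary}

\section{Summary}

We defined an approximator that is optimal, among sound approximators and on
each knowledge base, both in the precision of its least stable fixpoint and in
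its number of unintended consistent stable fixpoints. It uses no recurrence,
and it needs no satisfiability test on its fixpoints when a well-founded model
exists. Assuming $\mathrm{P}\ne\mathrm{NP}$, it is polynomial on a closed
class of conflict graphs exactly when the class has boundedly many disjoint
even cycles, and no decisive approximator is polynomial on any other closed
class.

\section{Future Work}

We do not know whether the condition $\nu(G)\le k$ can be verified in
polynomial time for every fixed $k$. A positive answer would extend
Corollary~\ref{cor-all} to all the classes of Theorem~\ref{thm-main}(iii).
Also, a conflict graph does not record which vertices form conflicts together.
Restrictions on that pattern could give tractable cases that our
classification does not distinguish.

\begin{thebibliography}{99}

\bibitem{ars} J.~Aracena, A.~Richard and L.~Salinas.
Number of fixed points and disjoint cycles in monotone Boolean networks.
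\emph{SIAM J.\ Discrete Math.} 31, 2017. arXiv:1602.03109.

\bibitem{campos} V.~Campos, A.~Ibiapina, R.~Lopes, R.~Nogueira and I.~Sau.
Toward a human-friendly proof of a polynomial bound for the Directed Grid
Theorem. arXiv:2611.34710, 2026.

\bibitem{dmt} M.~Denecker, V.~Marek and M.~Truszczy\'nski.
Approximations, stable operators, well-founded fixpoints and applications in
nonmonotonic reasoning. In \emph{Logic-Based Artificial Intelligence}, 2000.

\bibitem{dvorak} W.~Dvo\v{r}\'ak, S.~Ordyniak and S.~Szeider.
Augmenting tractable fragments of abstract argumentation.
\emph{Artif.\ Intell.} 186, 2012.

\bibitem{fichte} J.~K.~Fichte and S.~Szeider.
Backdoors to tractable answer set programming.
\emph{Artif.\ Intell.} 220, 2015. arXiv:1104.2788.

\bibitem{gorsky} M.~Gorsky, K.~Kawarabayashi, S.~Kreutzer and S.~Wiederrecht.
Packing even directed circuits quarter-integrally. arXiv:2311.16816, 2023.

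\bibitem{ji} J.~Ji, F.~Liu and J.-H.~You.
Well-founded operators for normal hybrid MKNF knowledge bases.
\emph{Theory Pract.\ Log.\ Program.} 17, 2017.

\bibitem{gao} S.~Killen, W.~Gao and J.-H.~You.
Expanding the class of polynomial time computable well-founded semantics for
hybrid MKNF. \emph{CEUR Workshop Proc.} 3437, 2023.

\bibitem{ky23} S.~Killen and J.-H.~You.
Eliminating unintended stable fixpoints for hybrid reasoning systems.
arXiv:2307.11286, July 2023.

\bibitem{ky25} S.~Killen and J.-H.~You.
Eliminating unintended stable fixpoints in approximation fixpoint theory.
\emph{CEUR Workshop Proc.} 4071, 2025.

\bibitem{kinahan} R.~Kinahan, S.~Killen, K.~Wan and J.-H.~You.
On the foundations of conflict-driven solving for hybrid MKNF knowledge bases.
arXiv:2408.09626, 2024.

\bibitem{knorr} M.~Knorr, J.~J.~Alferes and P.~Hitzler.
Local closed world reasoning with description logics under the well-founded
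semantics. \emph{Artif.\ Intell.} 175, 2011.

\bibitem{linzhao} F.~Lin and X.~Zhao.
On odd and even cycles in normal logic programs. In \emph{Proc.\ AAAI}, 2004.

\bibitem{liuyou17} F.~Liu and J.-H.~You.
Three-valued semantics for hybrid MKNF knowledge bases revisited.
\emph{Artif.\ Intell.} 252, 2017.

\bibitem{liuyou22} F.~Liu and J.-H.~You.
Alternating fixpoint operator for hybrid MKNF knowledge bases as an
approximator of AFT. \emph{Theory Pract.\ Log.\ Program.} 22, 2022.
arXiv:2105.11071.

\bibitem{mccuaig93} W.~McCuaig.
Intercyclic digraphs. In \emph{Graph Structure Theory}, Contemp.\ Math.\ 147,
1993.

\bibitem{mccuaig04} W.~McCuaig.
P\'olya's permanent problem. \emph{Electron.\ J.\ Combin.} 11, 2004.

\bibitem{motik} B.~Motik and R.~Rosati.
Reconciling description logics and rules. \emph{J.\ ACM} 57, 2010.

\bibitem{rrst} B.~Reed, N.~Robertson, P.~Seymour and R.~Thomas.
Packing directed circuits. \emph{Combinatorica} 16, 1996.

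\bibitem{rst} N.~Robertson, P.~Seymour and R.~Thomas.
Permanents, Pfaffian orientations, and even directed circuits.
\emph{Ann.\ of Math.} 150, 1999.

\bibitem{sheela} A.~R.~N.~Sheela, C.~Rey and F.~De Grancey.
Hybrid MKNF with classical negation in the rule component.
arXiv:2607.21202, 2026.

\end{thebibliography}

\appendix
\section{Appendix: Proofs}\label{appendix}

\begin{proof}[Proof of Lemma~\ref{lem-models}]
Let $(M,N)$ induce $(T,P)$ and let $(M',N')$ induce $(T',P')$. A rule holds
iff a true body implies a true head and a non-false body implies a non-false
head. If all members of $M'$ satisfy $\pi(\OO)$, then $T'$ and $P'$ are closed
under $\cl$. Hence $(M',N')$ satisfies $\KB$ relative to $(M,N)$ iff
\begin{equation}\label{eq-sat}
 M'\subseteq\Mod(\emptyset),\qquad \add(T',P)\subseteq T',\qquad
 \add(P',T)\subseteq P'.
\end{equation}
In that case $\Gamma(P)\subseteq T'$ and $\Gamma(T)\subseteq P'$, so
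\begin{equation}\label{eq-max}
 M'\subseteq\Mod(\Gamma(P)),\qquad N'\subseteq\Mod(\Gamma(T)).
\end{equation}

Suppose $(M,N)$ is a model, and put $M^*=\Mod(\Gamma(P))$ and
$N^*=\Mod(\Gamma(T))$. By \eqref{eq-max}, $M\subseteq M^*$ and
$N\subseteq N^*$. From $T\subseteq P$ we get $N^*\subseteq M^*$. So
$(M^*,N^*)$ is an interpretation pair. It induces $(\Gamma(P),\Gamma(T))$ and
meets \eqref{eq-sat}. By maximality it equals $(M,N)$. Thus $T=\Gamma(P)$,
$P=\Gamma(T)$, $M=\Mod(T)$ and $N=\Mod(P)\neq\emptyset$, and $(T,P)$ is
intended.

Conversely, let $(T,P)$ be intended. Both sets are closed under $\cl$, so
$(\Mod(T),\Mod(P))$ is an interpretation pair that induces $(T,P)$. It
satisfies $\KB$ relative to itself by \eqref{eq-sat}, and it is maximal by
\eqref{eq-max}. Finally, for $\cl$-closed sets we have $Y\subseteq Y'$ iff
$\Mod(Y')\subseteq\Mod(Y)$, which gives the last assertion.
\end{proof}

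\begin{proof}[Proof of Proposition~\ref{prop-repair}]
The set $\extract(T,F,Y)$ grows with $T$ and $F$ and shrinks as $Y$ grows.
Hence $h$ is antitone in both arguments. It follows that
$Q\mapsto h(T,A\setminus Q)$ is monotone and that its greatest fixpoint $g(T)$
is antitone in $T$. So $\Phi^\circ$ is an approximator with
$S(\Phi^\circ)=\Phi^\circ$, and two nested iterations compute it in polynomial
time. Its fixpoints satisfy $T=\Gamma(P)$ and $P=h(T,A\setminus P)$, so they
are stable fixpoints of $\Phi_1$. Also $h(T,F)\subseteq\Gamma(T)$ for all $F$,
and hence $g(T)\subseteq\Gamma(T)$.

We claim that $g(T)=Q$ whenever $Q=\Gamma(T)$ is satisfiable and contains $T$.
Put $F=A\setminus Q$, and suppose $a\in Q\cap\extract(T,F,Y)$ for some $Y$. In
case (E0), the theory $\OB{Q,B}$ is unsatisfiable, because
$T\cup\{a\}\subseteq Q$. For $B=\emptyset$ this contradicts the satisfiability
of $Q$. For $B=\{b\}$ it gives $b\in\cl(Q)=Q$, contrary to $b\in F$. In case
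(E1), we have $\bp(r)\subseteq Q$ and $\bn(r)\cap T=\emptyset$. This gives
$\head(r)\in Q$, contrary to $\head(r)\in F$. So no member of $Q$ is ever
extracted, and the iterations that define $h(T,F)$ and $\Gamma(T)$ coincide.
Thus $h(T,A\setminus Q)=Q$, so $Q\subseteq g(T)$, and the claim follows.

By the claim, every intended pair is a fixpoint of $\Phi^\circ$, and it meets
the other conditions of \eqref{eq-claim} by definition. Conversely, let
$(T,P)$ be a consistent fixpoint with $\Gamma(T)$ satisfiable. Then
$T\subseteq P=g(T)\subseteq\Gamma(T)$, so the claim gives $P=\Gamma(T)$. Since
$T=\Gamma(P)$, the pair is intended.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-local}]
Let $Z=\{c\in A\mid c\leadsto b\text{ for some }b\in W\}$. This set contains
$W$, and it contains every atom that supports one of its members. Put
$Y_0=\emptyset$ and $Y_{i+1}=\add(Y_i,X)$. We prove by induction that
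\begin{equation}\label{eq-ind}
 Y_i\cap Z\subseteq\Gamma(X').
\end{equation}

First, \eqref{eq-ind} implies that $Y_i$ is satisfiable. In case (a) this
holds because $Y_i\subseteq\Gamma(X)$. In case (b), a conflict contained in
$Y_i$ would lie in $Y_i\cap V$, and hence in the satisfiable set $\Gamma(X')$.

For $i=0$, \eqref{eq-ind} is trivial. Assume it for $i$, and let
$c\in Y_{i+1}\cap Z$.

Suppose $c\in\cl(Y_i)$. Take a minimal $Y\subseteq Y_i$ with $c\in\cl(Y)$. The
set $Y$ is satisfiable, so by minimality each of its members supports $c$.
Hence $Y\subseteq Y_i\cap Z\subseteq\Gamma(X')$, and $c\in\Gamma(X')$.

Otherwise $c=\head(r)$ for a rule with $\bp(r)\subseteq Y_i$ and
$\bn(r)\cap X=\emptyset$. The members of $\bp(r)$ support $c$, so
$\bp(r)\subseteq\Gamma(X')$. By the definition of a conflict graph,
$\bn(r)\subseteq\inn(W)$. Therefore
$\bn(r)\cap X'\subseteq\bn(r)\cap X=\emptyset$, and again $c\in\Gamma(X')$.

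Since $Y_n=\Gamma(X)$, both conclusions follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-seeds}]
Let $(T,P)$ be a minimal intended pair. Both $\Gamma(T)=P$ and $\Gamma(P)=T$
are satisfiable. Put $T_V=T\cap V$ and $F_V=V\setminus P$, which are disjoint.
Let $H$ be the subgraph of $G$ on $T_V\cup F_V$ that keeps the arcs with one
end in each set. It is bipartite, so it has a feedback set $R$ with
$|R|\le t$. We grow the seed $(R\cap T_V,R\cap F_V)$.

\emph{Step 1: $T'\subseteq T_V$ and $F'\subseteq F_V$ hold throughout.}
They hold at the start. If (G1) adds $b$, then $P\subseteq A\setminus F'$
gives $b\in\Gamma(A\setminus F')\subseteq\Gamma(P)=T$. If (G2) adds $b$, apply
Lemma~\ref{lem-local}(a) with $W=\{b\}$, $X=T$ and
$X'=T'\cup(A\setminus\inn(b))$. Since $b\notin\Gamma(X')$, we get
$b\notin\Gamma(T)=P$.

\emph{Step 2: $T'=T_V$ and $F'=F_V$ at the end.}
Suppose not. Let $b$ be the first vertex outside $T'\cup F'$ in a topological
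order of $H-R$. Every in-neighbour of $b$ in $H$ lies in $R$ or precedes $b$,
and so lies in $T'\cup F'$.

If $b\in T_V$, this means that $\inn(b)\setminus P\subseteq F'$, that is,
$(A\setminus F')\cap\inn(b)\subseteq P$. Lemma~\ref{lem-local}(a), with
$W=\{b\}$, $X=P$ and $X'=A\setminus F'$, gives $b\in\Gamma(A\setminus F')$. So
(G1) would add $b$.

If $b\in F_V$, it means that $\inn(b)\cap T\subseteq T'$. Then
$T\subseteq T'\cup(A\setminus\inn(b))$, and hence
$\Gamma(T'\cup(A\setminus\inn(b)))\subseteq P$. Since $b\notin P$, (G2) would
add $b$. Both cases contradict termination.

\emph{Step 3: the yield is $(T,P)$.}
Apply Lemma~\ref{lem-local}(b) with $X=T_V$ and $X'=T$. It shows that
$\Gamma(T_V)$ is satisfiable and that $\Gamma(T_V)\cap V\subseteq P$. The
latter lets us apply Lemma~\ref{lem-local}(a) with $W=V$, $X=P$ and
$X'=\Gamma(T_V)$, which gives $T_V\subseteq\Gamma^2(T_V)$.

The operator $\Gamma^2$ is monotone and fixes $T$. So the sets
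$\Gamma^{2i}(T_V)$ increase and stay inside $T$, and
$T^*=\Gamma^{2n}(T_V)$ is a fixpoint of $\Gamma^2$. For $P^*=\Gamma(T^*)$ we
have $\Gamma(P^*)=T^*$ and
\[
 T^*\subseteq T\subseteq P\subseteq P^*\subseteq\Gamma(T_V).
\]
Thus the yield $(T^*,P^*)$ is intended and lies below $(T,P)$. By minimality
the two are equal.

For the last two assertions, note that every cycle of a bipartite subgraph is
an even cycle of $G$. If $\nu(G)\le k$, such a subgraph has at most $k$
disjoint cycles, and Theorem~\ref{thm-rrst} applies. A set that meets all even
cycles of $G$ restricts to a feedback set of the subgraph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Write $w=(T_\KB,P_\KB)$. For an intended pair $(T',P')$, antitonicity of
$\Gamma$ gives
\begin{equation}\label{eq-cases}
 P\subseteq P'\ \Rightarrow\ T'\subseteq\Gamma(P),\qquad\qquad
 T'\subseteq T\ \Rightarrow\ \Gamma(T)\subseteq P'.
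\end{equation}
Hence $w\lep\Theta(T,P)$ for all $(T,P)$. The first case in the definition of
$\Theta(T,P)_1$ persists when $P$ shrinks, and the second case gives the least
value that this component takes. So the component is an antitone function of
$P$. Dually, the second component is an antitone function of $T$. Thus
$\Theta$ is an approximator with $S(\Theta)=\Theta$.

Every intended pair is a fixpoint, so $\Theta$ is sound. The least fixpoint
lies below every intended pair, and hence below $w$. It also lies above $w$,
being a value of $\Theta$. So it equals $w$, and $\Theta$ is decisive by
Lemma~\ref{lem-models}.

(i) Let $(T,P)$ be a consistent fixpoint other than $w$. Then the first case
applies in at least one component, with some witness $(T',P')$. By
\eqref{eq-cases} and the fixpoint equations, the same pair is a witness in the
other component. So $T=\Gamma(P)$ and $P=\Gamma(T)$, and $P$ is satisfiable
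because $P\subseteq P'$. Thus $(T,P)$ is intended.

It remains to consider $w$. If $\KB$ has no model, then $w=(A,\emptyset)$ is
not consistent. If $\KB$ has a well-founded model, then $w$ is intended. In
the remaining case, $w$ is consistent, because it lies below an intended pair.
It is unintended, because otherwise it would be the least intended pair.

(ii) The least stable fixpoint of a sound approximator lies below every
intended pair, and hence below $w$. If $\KB$ has models but no well-founded
model, this fixpoint is consistent and unintended, by the argument just given.
In that case $\Theta$ has exactly one unintended consistent stable fixpoint.
In the other cases it has none.

(iii) There are at most $(2n+1)^{f(k)}$ seeds of size at most $f(k)$. Growing
a seed makes at most $2n$ additions, so its yield can be computed, and tested
for being intended, in polynomial time. Let $L$ be the list of the intended
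yields. By Proposition~\ref{prop-seeds}, $L$ contains all minimal intended
pairs, so every intended pair lies above a member of $L$. Consequently $w$ is
the greatest lower bound of $L$, and both conditions in the definition of
$\Theta$ are unchanged when $(T',P')$ ranges over $L$ only. This evaluates
$\Theta$ within the stated time. Finally, $\KB$ has a model iff $L$ is
nonempty, and it has a well-founded model iff $w$ is intended, in which case
$w$ is its pair.
\end{proof}

The two lower bounds share a construction. Let $C_1,\dots,C_k$, with $k\ge1$,
be disjoint even cycles of a digraph $G$, and choose an arc $(q_i,p_i)$ on
each $C_i$. The program $\PP_G$ has the rule $\K v\leftarrow\Not u$ for every
arc $(u,v)$ of these cycles, and the rule $\K v\leftarrow\K v$ for every
vertex $v$ on none of them. A \emph{selection} is a set consisting of one of
$p_i,q_i$ for each $i$.

Let $\FF$ be a family of nonempty subsets of $\{p_1,q_1,\dots,p_k,q_k\}$ that
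includes every $\{p_i,q_i\}$. The ontology $\OO_\FF$ consists of the clauses
$\neg\bigwedge_{a\in D}a$ for $D\in\FF$. In description logic, these are
axioms that make conjunctions of concept names empty, with all atoms about one
individual. The theory $\OB{Y,B}$ is satisfiable iff $Y\cap B=\emptyset$ and
$Y$ contains no member of $\FF$.

\begin{lemma}\label{lem-gadget}
$G$ is a conflict graph for $(\OO_\FF,\PP_G)$. The intended pairs all have the
form $(T,T)$, and they correspond bijectively to the selections that contain
no member of $\FF$.
\end{lemma}

\begin{proof}
For satisfiable $Y$ we have $\cl(Y)=Y$. So no atom supports a different atom,
and the only arcs required of a conflict graph are those of the cycles. The
vertex set of $G$ is all of $A$, so $G$ is a conflict graph.

Let $\Delta(X)$ be the set of vertices on the cycles whose predecessor on the
cycle is not in $X$. Then $\Gamma(X)$ is satisfiable iff $\Delta(X)$ is, and
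in that case they are equal. In an intended pair $(T,P)$, therefore, the
successor of a true atom is false, the successor of a false atom is true, and
the atoms off the cycles are false. If $q_i\notin T$, then $p_i\in P$, and so
$q_i\notin P$. Thus $q_i$ is true or false, and the values alternate around
$C_i$. Hence $T=P$. This set is determined by the selection it contains, and
that selection contains no member of $\FF$.

Conversely, since the cycles are even, each selection extends to an
alternating set $T=\Delta(T)$. If the selection contains no member of $\FF$,
then $T$ is satisfiable and $(T,T)$ is intended.
\end{proof}

Distinct pairs of the form $(T,T)$ are $\lep$-incomparable. So if $\sigma$ is
a selection that contains no member of $\FF$, the following holds for every
decisive approximator for $(\OO_\FF,\PP_G)$.
\begin{equation}\label{eq-unique}
 \parbox{0.82\textwidth}{The least stable fixpoint is the pair of $\sigma$ iff
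 every other selection contains a member of $\FF$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-dichotomy}]
Theorem~\ref{thm-main} gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Suppose
that (iii) holds and (i) fails. By taking subgraphs and then shortening, we
find that $\mathcal{C}$ contains the disjoint union $G_k$ of $k$ 2-cycles for
every $k$.

Let $\varphi$ be a formula in conjunctive normal form over
$x_1,\dots,x_{k-1}$. Let $\psi$ have the clause $\neg x_k\lor\gamma$ for each
clause $\gamma$ of $\varphi$, and the clause $\neg x_i\lor x_k$ for each
$i<k$. The all-false assignment satisfies $\psi$, and it is the only solution
iff $\varphi$ is unsatisfiable.

In $G_k$, read $p_i$ as ``$x_i$ is true'' and $q_i$ as ``$x_i$ is false''. Let
$\FF$ contain the sets $\{p_i,q_i\}$ and, for each clause of $\psi$, the set
of atoms that falsify its literals. The selections that contain no member of
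$\FF$ are exactly the solutions of $\psi$. The knowledge base
$(\OO_\FF,\PP_{G_k})$ is built in polynomial time, its ontology tests take
polynomial time, and it has the conflict graph $G_k\in\mathcal{C}$.

By (iii), we can compute the least stable fixpoint of a decisive approximator
for it in polynomial time. By \eqref{eq-unique}, this fixpoint is the pair of
$\{q_1,\dots,q_k\}$ iff $\varphi$ is unsatisfiable. Hence
$\mathrm{P}=\mathrm{NP}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-queries}]
We may assume that $k=\nu(G)\ge1$, and we use the program $\PP_G$ above. Fix a
selection $\sigma$. Let $\FF$ consist of the sets $\{p_i,q_i\}$ and all
selections other than $\sigma$, and run the algorithm on $\OO_\FF$.

Consider removing one selection from $\FF$. If a tested set $Y$ contains some
$\{p_i,q_i\}$, no such removal changes the answer. Otherwise $Y$ contains at
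most one selection, and only the removal of that one can change the answer.
So if there are fewer than $2^k-1$ tests, some selection $\sigma'\ne\sigma$
can be removed without changing any answer. The algorithm then returns the
same pair for $\FF$ and for $\FF\setminus\{\sigma'\}$, which contradicts
\eqref{eq-unique}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-all}]
For each set $R$ of at most $t$ vertices, use Theorem~\ref{thm-rst} to test
whether $G-R$ has an even cycle. If some $G-R$ has none, then
Proposition~\ref{prop-seeds} applies with this $t$, and we evaluate $\Theta$
as in the proof of Theorem~\ref{thm-main}(iii), using seeds of size at most
$t$. Since $\Phi_1$ is sound, Theorem~\ref{thm-main}(ii) gives both
comparisons. Otherwise we evaluate $\Phi^\circ$, and both comparisons follow
from Proposition~\ref{prop-repair}.
\end{proof}

\end{document}
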